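\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\dd}{\mathrm d}
\newcommand{\En}{\mathcal E_n}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\ks}{k^{\mathrm s}}
\newcommand{\kl}{k^{\mathrm l}}

\title{\textsc{Boundary Inference for Nonlinear Mixed Fractional Diffusions under
Irregular Observation}\\ Critical LAMN and Adaptive Score Tests at $H=3/4$}
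\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discretely observed diffusion that carries an additional fractional noise
$\sigma B^H$, with $H$ at or near the semimartingale threshold $3/4$. The critical
likelihood theory available so far concerns two Gaussian models on a regular grid with
a growing horizon.

The paper has three results. First, we prove local asymptotic mixed normality (LAMN) in
$(\sigma,H)$ for nonlinear drift and state-dependent volatility, throughout a logarithmic
window around $3/4$. The grid may be irregular and the horizon may be fixed, growing or
shrinking. Second, we show that the effective sample size is the entropy of the sampling
partition, and that it must diverge for consistent inference to be possible. Third, on a
fixed horizon we allow latent stochastic volatility and construct a boundary test that
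uses no nuisance parameter and attains the local power envelope. The known critical LAN
theorems are special cases.
\end{abstract}

\section{Introduction}
Adding a fractional component to a Brownian price model is a simple way to represent
persistence in returns. Whether the result is still a semimartingale depends on the Hurst
index: for $H>1/2$, \citet{Che} showed that $W+\sigma B^H$ is one exactly when $H>3/4$.
Inference at this threshold therefore bears on whether the usual tools of continuous-time
econometrics apply. The data available for such inference usually cover a short period,
are unevenly spaced, and have time-varying volatility.

Likelihood theory for these models has so far been Gaussian. \citet{BF} proved local
asymptotic normality (LAN) for fractional Gaussian noise. Away from the boundary, mixed
fractional Brownian motion (mfBm) and the mixed fractional Ornstein--Uhlenbeck process
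(mfOU) are treated by \citet{CS} and \citet{CSZ}, and continuous observation by
\citet{CK}. The theorem of \citet{CM} for stationary Gaussian arrays requires polynomial
rates, whereas the critical rates on a fixed horizon are logarithmic. On a fixed horizon,
\citet{DMS} construct estimators for $H<3/4$ and observe that their statistic may fail to
separate $H=3/4$ from $H>3/4$. \citet{CDM} allow stochastic volatility and obtain
rate-optimal estimators in the regimes with polynomial rates.

The closest work is \citet{CSXZ}. Their Theorems 9 and 10 give LAN at $H=3/4$ for mfBm and
stationary mfOU on a regular grid with $\Delta_n\to0$ and $n\Delta_n\to\infty$. We extend
these theorems to
\begin{equation}\label{eq:sde}
\dd X_t=b(V_t,X_t)\,\dd t+a(V_t,X_t)\,\dd W_t+\sigma\,\dd B^H_t,\qquad X_0=x_0,
\end{equation}
where $V$ is an optional latent factor. The observations are then neither Gaussian nor
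Markov, and their likelihood has no closed form. The limiting information is random in
general, as it is for ordinary diffusions \citep{Gob}.

Our argument rests on the fact that critical information is spread evenly over the
logarithmic time scales between the mesh and one. Scales above a slowly vanishing
length $\eta$ can be revealed to the statistician at no first-order cost. Fractional
fluctuations between observation times can be removed by a coupling. What remains is a
linear filtering problem with a small covariance operator, whose likelihood can be
expanded directly. Finally, the resulting score can be recovered from the discrete data.

Several tools are borrowed. The coupling with a singular drift follows \citet{Wang}; see
\citet{RW} for entropy bounds between different diffusions. The return to a coarser
experiment follows \citet{LY88}, and the criterion for mixed normality is from
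\citet{LY00}. Innovations were used for the Gaussian mixed model by \citet{CK}. The
kernel decomposition is P\'olya's mixture of triangles.

Section~\ref{sec:model} defines the model and the statistics, and Section~\ref{sec:main}
states the main theorems. Sections~\ref{sec:trace} and~\ref{sec:proof} prove them, except
for the mfOU theorem, which is proved in the appendix. Section~\ref{sec:test} treats the
boundary test.

\section{Model setup, critical objects and score statistics}\label{sec:model}
Dependence on $n$ is usually suppressed, and $n$ is taken large. Constants $C$ may depend
on the model and on the local parameter $h$, but not on $n$. We write $\|\cdot\|_\op$ and
$\|\cdot\|_\F$ for the operator and Frobenius (Hilbert--Schmidt) norms. For a vector,
$|\cdot|$ is the Euclidean norm; for a matrix, it is the entrywise absolute value.

\subsection{The sampling design}
We observe $X$ at deterministic times $0=t_0<\dots<t_n=T$, all of which may depend
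on $n$. Put $I_i=(t_{i-1},t_i]$, $\Delta_i=t_i-t_{i-1}$, $\bar\Delta=\max_i\Delta_i$ and
\[
\En=\sum_{i}\Delta_i\log\frac1{\Delta_i},\qquad L=\frac{\En}T,\qquad
q_i=\frac{\log(1/\Delta_i)}L,\qquad \delta=\En^{-1/2}.
\]
We call $\En$ the entropy of the design. Throughout we assume
\begin{itemize}
\item[(D)] $\bar\Delta\to0$ and $\max_iq_i\le C$.
\end{itemize}
Any design with $\bar\Delta\to0$ and $\min_i\Delta_i\ge\bar\Delta^{C}$ satisfies (D). On a
regular grid, $L=\log(1/\Delta_n)$, $q_i=1$ and $\En=n\Delta_nL$.

\subsection{The mixed diffusion model}
In \eqref{eq:sde}, the Brownian motion $W$, the fractional Brownian motion $B^H$ and the
process $V$ are independent. The function $a$ is bounded and bounded away from zero, and
$a,b$ are Lipschitz. We work in either of two settings.
\begin{itemize}
\item[(A)] \emph{General horizon.} There is no factor $V$, and $a'$ is Lipschitz. Either
$b$ is bounded or $xb(x)\le C-x^2/C$. The true drift is $b+g/\sqrt{1+T}$, where $g$ is a
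bounded Lipschitz function, possibly zero, that is not known to the statistician. Unless
$a,b,g$ are all constant, we assume $\sum_i\Delta_i^{3/2}\to0$.
\item[(B)] \emph{Fixed horizon, latent volatility.} $T$ is fixed and
$|b(v,x)|\le C(1+|x|)$. The unobserved $\R^d$-valued process $V$ is c\`adl\`ag and
continuous in probability, and its law does not depend on $(\sigma,H)$.
\end{itemize}
In (B), $\sum_i\Delta_i^{3/2}\to0$ and $\En\to\infty$ hold automatically, and $V$ may jump
or be arbitrarily rough. We write $a_t$ and $b_t$ for the volatility and the true drift at
time $t$.

\subsection{Critical information matrices}
Fix $\sigma>0$ and $c\in\R$. For $h\in\R^2$, let $\PP_h$ be the law of
$(X_{t_0},\dots,X_{t_n})$ under the parameters
\begin{equation}\label{eq:local}
\sigma_h=\sigma+\delta h_1,\qquad H_h=\frac34+\frac{c+\delta h_2}{L}.
\end{equation}
The boundary itself is $c=0$, and $c$ ranges over a window of width $1/L$ around it. Set
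\[
v(y)=\begin{pmatrix}2/\sigma\\-2y\end{pmatrix},\qquad
G(q)=\frac{9\sigma^4}{64}\int_0^qe^{-4cy}v(y)v(y)^\top\dd y,\qquad
\Gamma_n=\frac1T\sum_i\frac{\Delta_i}{a_{t_{i-1}}^4}\,G(q_i).
\]
Since $\sum_i\Delta_iq_i=T$ and $q_i\le C$, the cells with $q_i\ge1/2$ cover a fixed
fraction of $[0,T]$. As $G(1/2)$ is positive definite, $C^{-1}I\le\Gamma_n\le CI$. At
$c=0$,
\begin{equation}\label{eq:G}
G(q)=\begin{pmatrix}9\sigma^2q/16&-9\sigma^3q^2/32\\
-9\sigma^3q^2/32&3\sigma^4q^3/16\end{pmatrix}.
\end{equation}

\subsection{Score statistics}
Let $e_i=\Delta_i^{-1/2}1_{I_i}$, and let $e(t)$ be the column vector $(e_i(t))_i$. For an
even kernel $\varphi$, put $\M[\varphi]=\iint e(t)e(s)^\top\varphi(t-s)\,\dd s\,\dd t$. The
covariance kernel of $\sigma_h\,\dd B^{H_h}$ is
\[
k_h(r)=\kappa_h|r|^{-p_h},\qquad \kappa_h=\sigma_h^2H_h(2H_h-1),\qquad p_h=2-2H_h.
\]
Thus $K=\M[k_0]$ is the covariance matrix of the normalized fractional increments.

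Put $\eta=1/\log(1/\bar\Delta)$, so that $\eta\to0$ and $\eta\ge1/L$. Group consecutive
cells into blocks $\B_1,\B_2,\dots$, closing a block as soon as its length reaches $\eta$.
All blocks have length at most $2\eta$, and all but the last have length at least $\eta$.
Write $j\prec i$ if $j<i$ and the two cells lie in one block. Let $d_{ij}$ be the diameter
of $I_i\cup I_j$, and let $\lambda_{ij}=L^{-1}\log(1/d_{ij})$. The symmetric matrix
$D=D_h$ is defined by
\[
D_{ij}=\delta K_{ij}\,h^\top v(\lambda_{ij})\quad\text{if }j\prec i\text{ or }i\prec j,
\qquad D_{ij}=0\quad\text{otherwise}.
\]
It is linear in $h$ and has zero diagonal. A superscript $(k)$ denotes restriction
to $\B_k$.

In setting (A), let $\hat A=\diag(a(X_{t_{i-1}})^{-2})$ and
\[
\hat y_i=\Delta_i^{-1/2}\int_{X_{t_{i-1}}}^{X_{t_i}}\frac{\dd x}{a(x)^2}
+\Delta_i^{1/2}\Big(\frac{a'}a-\frac b{a^2}\Big)(X_{t_{i-1}}),\qquad
\hat m=(I+\hat AK)^{-1}\hat y.
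\]
Define $\Xi_n\in\R^2$ by
\begin{equation}\label{eq:XiA}
h^\top\Xi_n=\tfrac12\hat m^\top D_h\hat m
-\tfrac12\tr\big(D_h(\hat A^{-1}+K)^{-1}\big).
\end{equation}

In setting (B), let $x_i=\Delta_i^{-1/2}(X_{t_i}-X_{t_{i-1}})$. Put $\Omega_i=0$ on $\B_1$
and $\Omega_i=\big(|\B_{k-1}|^{-1}\sum_{j\in\B_{k-1}}\Delta_jx_j^2\big)^{-2}$ for
$i\in\B_k$, $k\ge2$, where $|\B|$ is the length of a block. Define
\begin{equation}\label{eq:XiB}
\Xi_n=\delta\sum_{j\prec i}\Omega_iK_{ij}(x_ix_j-K_{ij})\,v(\lambda_{ij}),\qquad
\hat\Gamma_n=\delta^2\sum_{j\prec i}\Omega_iK_{ij}^2\,v(\lambda_{ij})v(\lambda_{ij})^\top.
\end{equation}

\section{Main asymptotic results}\label{sec:main}
\subsection{Critical LAMN expansions}
\begin{theorem}\label{thm:main}
Assume (D), $\En\to\infty$, and either (A) or (B). For every $h\in\R^2$, the sequence
$\PP_h$ is contiguous to $\PP_0$, and
\begin{equation}\label{eq:lamn}
\log\frac{\dd\PP_h}{\dd\PP_0}=h^\top\Xi_n-\frac12h^\top\Gamma_nh+o_P(1)
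\qquad\text{under }h=0.
\end{equation}
The pair $(\Xi_n,\Gamma_n)$ is tight, and for each of its weak limit points $(\Xi,\Gamma)$
the conditional law of $\Xi$ given $\Gamma$ is $\mathcal N(0,\Gamma)$. In setting (B),
$\hat\Gamma_n=\Gamma_n+o_P(1)$, and \eqref{eq:lamn} remains true if $V$ is added to the
data.
\end{theorem}

The experiment is therefore LAMN whenever $\Gamma_n$ converges in law, and LAN when the
limit is constant. No ergodicity is assumed. For a regular grid on a fixed interval and
$c=0$, the rates are $(T\log n)^{1/2}$ for $\sigma$ and $(T\log^3n)^{1/2}$ for $H$, and
\[
\Gamma=G(1)\,\frac1T\int_0^Ta_t^{-4}\,\dd t .
\]
On a general grid with $a=1$ and $c=0$, formula \eqref{eq:G} shows that the information
about $\sigma$ is $\frac9{16}\sigma^2\En$ to first order.

Nuisance components do not change the score. In (A), $\Xi_n$ does not involve $g$. In (B),
neither $\Xi_n$ nor $\hat\Gamma_n$ involves $a$, $b$ or $V$.

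The mesh condition in (A) is not needed for mfBm. The next theorem removes it for mfOU as
well, and includes the drift parameter.

\begin{theorem}\label{thm:ou}
Let $X$ be the stationary solution of $\dd X=-\alpha X\dd t+\dd W+\sigma\dd B^H$, with
$\alpha>0$. Assume only (D) and $T\to\infty$, and complete \eqref{eq:local} by
$\alpha_h=\alpha+h_3/\sqrt T$. Then there are statistics $\Xi_n^{\mathrm o}\in\R^3$ for
which \eqref{eq:lamn} holds for all $h\in\R^3$, with information
\[
\Gamma_n^{\mathrm o}=\diag\Big(\frac1T\sum_i\Delta_iG(q_i),\ \frac1{2\alpha}\Big),
\qquad\text{and}\qquad
(\Gamma_n^{\mathrm o})^{-1/2}\Xi_n^{\mathrm o}\xrightarrow{d}\mathcal N(0,I_3).
\]
\end{theorem}

\begin{remark}
Take a regular grid with $n\Delta_n\to\infty$, take $c=0$, and replace $h_1$ by
$h_1+\sigma h_2$. This changes the sign of the off-diagonal entry of $G(1)$ and nothing
else. Theorem~\ref{thm:main} with $a=1$, $b=g=0$ and Theorem~\ref{thm:ou} then give the two
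LAN theorems of \citet{CSXZ}, with their rate and information matrices. The
parametrization \eqref{eq:local} shows that a diagonal rate matrix already suffices.
\end{remark}

\subsection{Necessity of the entropy condition}
\begin{proposition}\label{prop:nec}
Assume (D), (A) and $\sup_n\En<\infty$. Let $\sigma,\sigma'>0$ and $H'\in[3/4,1)$. No
sequence of tests between $(\sigma,3/4)$ and $(\sigma',H')$ has both error probabilities
tending to zero.
\end{proposition}

\section{Technical proof of the trace asymptotics}\label{sec:trace}
In this section we assume (D) and $\En\to\infty$.

\subsection{Short and long scales}
With $\nu_h(y)=\kappa_hp_h(p_h+1)y^{-p_h-2}$, we have
$k_h(r)=\int_0^\infty(y-|r|)_+\nu_h(y)\,\dd y$. Let $\ks_h$ and $\kl_h$ be the
contributions of $y\le\eta$ and $y>\eta$. Both kernels are nonnegative and positive
semidefinite. Put $N_h=\M[\ks_h]$.

Let $\bar\nu(y)=y^{-5/2}\max(y,1/y)^{1/8}$. Since $p_h\to1/2$ and the parameters move by
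$O(\delta)$,
\begin{equation}\label{eq:nu}
\nu_h\le C\bar\nu,\qquad|\nu_h-\nu_0|\le C\delta\bar\nu,\qquad
(\sqrt{\nu_h}-\sqrt{\nu_0})^2\le C\delta^2\bar\nu.
\end{equation}
Integration gives
\begin{equation}\label{eq:split}
\|\ks_h\|_{L^1}\le C\eta^{3/8},\qquad \kl_h\le C\eta^{-5/8},\qquad
|\kl_h-\kl_0|\le C\delta\eta^{-5/8}.
\end{equation}
We shall often use $\|\M[\varphi]\|_\op\le\|\varphi\|_{L^1}$ and $\delta^2T=1/L\le\eta$.

If $\mathsf W$ is a white noise on $\R\times(0,\infty)$, then
\begin{equation}\label{eq:couple}
U^h_t=\iint\big|[0,t]\cap[x,x+y]\big|\,\sqrt{\nu_h(y)}\;\mathsf W(\dd x,\dd y)
\end{equation}
has the law of $\sigma_hB^{H_h}$. This couples all values of $h$. It also splits $U^h$ into
independent short and long parts, corresponding to $y\le\eta$ and $y>\eta$.

\subsection{Critical traces}
\begin{lemma}\label{lem:trace}
For each $h$:
\begin{itemize}
\item[(i)] $\sum_k\big|\frac12\|D^{(k)}\|_\F^2
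-T^{-1}\sum_{i\in\B_k}\Delta_i\,h^\top G(q_i)h\big|\to0$; in particular $\|D\|_\F=O(1)$;
\item[(ii)] $\|N_h-N_0-D\|_\F\to0$ and $\|\M[|\ks_h-\ks_0|]\|_\F=O(1)$;
\item[(iii)] $\|N_h\|_\op\to0$, $\||D|\|_\op\le C\delta\eta^{3/8}$ and $\tr(DKD)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Uniformly in $p\in[1/4,3/4]$,
\begin{equation}\label{eq:avg}
d_{ij}^{-p}\le\frac1{\Delta_i\Delta_j}\int_{I_i}\int_{I_j}\frac{\dd s\,\dd t}{|t-s|^p}
\le d_{ij}^{-p}\Big(1+C\,\frac{\Delta_i+\Delta_j}{d_{ij}}\Big).
\end{equation}
If $\Delta_i+\Delta_j\le d_{ij}/2$, this follows from the mean value theorem. Otherwise
the longer cell has length at least $d_{ij}/4$, and we integrate over it first. For
$d_{ij}\le1$, (D) gives $\lambda_{ij}\in[0,C]$. Hence
\begin{equation}\label{eq:Kij}
K_{ij}^2=\kappa_0^2e^{-4c\lambda_{ij}}\frac{\Delta_i\Delta_j}{d_{ij}}
\Big(1+O\Big(\frac{\Delta_i+\Delta_j}{d_{ij}}\Big)\Big),\qquad
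\kappa_0\to\frac{3\sigma^2}8 .
\end{equation}

(i) Let $\B$ be a block. For $t\in I_i$ and $s\in I_j$ we have
$d_{ij}\ge\max(|t-s|,\Delta_i)$, so
\begin{equation}\label{eq:err}
\sum_{j<i\text{ in }\B}\int_{I_i}\int_{I_j}
\frac{\Delta_i+\Delta_j}{|t-s|\,d_{ij}}\,\dd s\,\dd t
\le\sum_{i\in\B}\int_0^\infty\frac{2\Delta_i\min(r,\Delta_i)}{r\max(r,\Delta_i)}\,\dd r
=4|\B|.
\end{equation}
Let $\phi$ be bounded and Lipschitz on $[0,\infty)$, and put
$F(r)=r^{-1}\phi(L^{-1}\log(1/r))$. Since $|F'(r)|\le Cr^{-2}$, \eqref{eq:err} gives
\[
\sum_{j<i\text{ in }\B}\Delta_i\Delta_jF(d_{ij})
=\sum_{j<i\text{ in }\B}\int_{I_i}\int_{I_j}F(t-s)\,\dd s\,\dd t+O(|\B|).
\]
The function $\Psi(r)=-L\int_0^r\int_0^{L^{-1}\log(1/s)}\phi(y)\,\dd y\,\dd s$ satisfies
$\Psi(0)=0$ and $\Psi''=F$. The last sum therefore telescopes to
$\Psi(|\B|)-\sum_{i\in\B}\Psi(\Delta_i)$. Moreover,
$\Psi(r)=-Lr\int_0^{L^{-1}\log(1/r)}\phi+O(r)$. Thus
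\begin{equation}\label{eq:entropy}
\sum_{j<i\text{ in }\B}\Delta_i\Delta_jF(d_{ij})
=L\sum_{i\in\B}\Delta_i\int_0^{q_i}\phi+O\big(|\B|(1+\log(1/|\B|))\big).
\end{equation}
Summed over blocks, the errors are at most $C(T\log L+1)=o(\delta^{-2})$. Take
$\phi(y)=e^{-4cy}(h^\top v(y))^2$ on $[0,\max_iq_i]$, extended by a constant. The error
term in \eqref{eq:Kij} is controlled by \eqref{eq:err}, and (i) follows. Taking $\phi=1$
also gives $\delta^2\sum_{j\prec i}K_{ij}^2=O(1)$.

(ii) Call $(i,j)$ close if $d_{ij}\le2\eta$. All the matrices in (ii) vanish on the other
pairs, and $\sum_{\rm close}\Delta_i\Delta_j\le4\eta T$. By \eqref{eq:split}, replacing
$\ks_h-\ks_0$ by $k_h-k_0$ on close pairs causes a squared Frobenius error of at most
$C\delta^2T\eta^{-1/4}\to0$. For a close pair and $0<r\le d_{ij}$,
\[
\frac{k_h(r)}{k_0(r)}=\frac{\kappa_h}{\kappa_0}e^{-2\delta h_2\lambda_{ij}}
\Big(\frac r{d_{ij}}\Big)^{2\delta h_2/L}
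=1+\delta h^\top v(\lambda_{ij})+o(\delta)\Big(\frac{d_{ij}}r\Big)^{1/8},
\]
uniformly. By \eqref{eq:avg}, it follows that
\[
\M[k_h-k_0]_{ij}=\delta K_{ij}\big(h^\top v(\lambda_{ij})+o(1)\big),\qquad
\M[|k_h-k_0|]_{ij}\le C\delta K_{ij}.
\]
This settles the off-diagonal pairs within a block. The diagonal contributes
$\sum_iK_{ii}^2\le CT$. There are at most $T/\eta$ boundaries $\tau$ between blocks. By
\eqref{eq:Kij}, the close pairs separated by $\tau$ contribute to $\sum K_{ij}^2$ at most
$C\iint_{s<\tau<t,\,t-s\le2\eta}(t-s)^{-1}\dd s\,\dd t\le C\eta$. Since $\delta^2T\to0$,
(ii) follows.

(iii) The first claim follows from \eqref{eq:split}. For the second, use
$|D^{(k)}|\le C\delta K^{(k)}$ entrywise and
$\|K^{(k)}\|_\op\le\int_{|r|\le2\eta}k_0\le C\eta^{3/8}$. Finally,
\begin{equation}\label{eq:DKD}
\tr(DKD)\le\|N_0\|_\op\|D\|_\F^2+\|D\|_\op^2\tr\M[\kl_0]
\le C\eta^{3/8}+C\delta^2T\eta^{1/8}\to0.
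\end{equation}
\end{proof}

\section{Technical proof of the LAMN theorem}\label{sec:proof}
\subsection{Two comparison lemmas}
\begin{lemma}\label{lem:kl}
Let $0=s_0<\dots<s_m$ have gaps at most one. Let $U,U'$ be continuous processes that start
at zero and are jointly independent of $(W,V)$. Let $X,X'$ solve \eqref{eq:sde} with $U,U'$
in place of $\sigma B^H$. Put $\rho=U'-U$, and let $R$ be $\rho$ minus its polygonal
interpolation at the points $s_i$. The relative entropy of the law of $(V,(X_{s_i})_i)$
with respect to that of $(V,(X'_{s_i})_i)$ is at most
\[
C\sum_i\E\bigg[\frac{(\rho_{s_i}-\rho_{s_{i-1}})^2}{s_i-s_{i-1}}
+\int_{s_{i-1}}^{s_i}\frac{R_t^2}{s_i-t}\,\dd t\bigg].
\]
\end{lemma}

\begin{proof}
By convexity we may fix $(U,U',V)$, and we omit $V$ from the notation. Both processes are
then Markov. By the chain rule for relative entropy, it suffices to treat one interval
$[0,\Delta]$ with a common starting point and $\rho_0=0$. We may assume that
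$J=\int_0^\Delta R_t^2/(\Delta-t)\,\dd t$ is finite. On $[0,\Delta)$ solve
\[
\dd Y=b(Y)\dd t+a(Y)\dd W+\dd U'-\psi\,\dd t,\qquad
\psi_t=\frac{\rho_\Delta}\Delta+\frac{Z_t}{\Delta-t},\qquad Z=Y-X-R,
\]
with $Y_0=X_0$. Then
\[
\dd Z=(b(Y)-b(X))\dd t+(a(Y)-a(X))\dd W-\frac Z{\Delta-t}\,\dd t,\qquad
|Y-X|\le|Z|+|R|.
\]
By It\^o's formula, $u(t)=\E Z_t^2/(\Delta-t)$ satisfies
$u'\le-u/(\Delta-t)+Cu+CR_t^2/(\Delta-t)$. Gronwall's lemma yields
$\sup u+\int_0^\Delta u/(\Delta-t)\,\dd t\le CJ$. Consequently
$\E\int_0^\Delta\psi^2\le C(\rho_\Delta^2/\Delta+J)$, the process $Y$ extends continuously
to $\Delta$, and $Y_\Delta=X_\Delta$.

Now $Y$ solves the equation of $X'$ driven by $W-\int\psi/a(Y)\,\dd t$. Switch off $\psi$
when $\int\psi^2$ reaches a level $M$. By Girsanov's theorem, the resulting process has
relative entropy at most $\frac12\E\int\psi^2/a(Y)^2$ with respect to $X'$. Let
$M\to\infty$ and use lower semicontinuity.
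\end{proof}

\begin{lemma}\label{lem:loss}
Let $\Q_1\ll\Q_0$ be sequences of laws with uniformly integrable densities $\Lambda$.
Suppose that $\log\Lambda=S_n+o_{\Q_0}(1)$, where $S_n$ is tight and is a function of a
statistic $O_n$. Let $\PP_0,\PP_1$ be within $o(1)$, in total variation, of the laws of
$O_n$ under $\Q_0,\Q_1$. Then $\PP_1$ is contiguous to $\PP_0$, and
$\log(\dd\PP_1/\dd\PP_0)=S_n+o_{\PP_0}(1)$.
\end{lemma}

\begin{proof}
Put $Y=\min(e^{S_n},M)$. The total variation norm of $\PP_1-Y\cdot\PP_0$ is at most
$\E_{\Q_0}|\Lambda-Y|+(1+M)o(1)$. This vanishes as $n\to\infty$ and then $M\to\infty$.
Contiguity follows, and so does $\dd\PP_1/\dd\PP_0-e^{S_n}\to0$ in probability. Tightness
of $S_n$ allows us to take logarithms.
\end{proof}

\subsection{An auxiliary experiment}
Let $\xi\sim\mathcal N(0,N_h)$ and $\xi'\sim\mathcal N(0,\M[\kl_0])$ be independent of each
other and of $(W,V)$, and put $\zeta=\xi+\xi'$. Under $\Q_h$, the process $X$ solves
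\eqref{eq:sde} with $\sigma\dd B^H$ replaced by $e(t)^\top\zeta\,\dd t$. In this experiment
we observe $V$, $\xi'$ and the whole path of $X$.

\begin{lemma}\label{lem:tv}
The law of $(V,X_{t_0},\dots,X_{t_n})$ under $\Q_h$ is within $o(1)$, in total variation,
of its law in the original model with parameter $h$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:kl} twice, together with Pinsker's inequality. First replace $U^h$ by
its polygonal interpolation. Here $\rho$ vanishes on the grid, and
$\E R_t^2\le C(t_i-t)^{2H_h}$ on $I_i$. By (D), the relative entropy is at most
$C\sum_i\Delta_i^{2H_h}\le C\sum_i\Delta_i^{3/2}\to0$. If the coefficients are constant,
this replacement does not change the observations at all.

Next, replace the interpolated long part of $U^h$ by that of $U^0$, using
\eqref{eq:couple}. Now $R=0$, and by \eqref{eq:nu} the relative entropy is at most
$C\delta^2T\int_\eta^\infty y\bar\nu(y)\,\dd y\le C\eta^{3/8}$.
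\end{proof}

Until Section~\ref{sec:final} we work under $\Q_0$, so that $\zeta\sim\mathcal N(0,K)$. For
every $p<\infty$ and $|t-s|\le1$,
\begin{equation}\label{eq:mom}
\|b_t\|_p\le C,\qquad\|X_t-X_s\|_p\le C|t-s|^{1/2},\qquad
\|\zeta_i\|_p\le C\Delta_i^{1/4}.
\end{equation}
The last bound follows from \eqref{eq:Kij}. The polygonal process
$U=\int e^\top\zeta\,\dd t$ satisfies $\|U_t-U_s\|_p\le C|t-s|^{H_0}$, so the second bound
follows from the first. The first is trivial for bounded $b$, and follows from Gronwall's
lemma in (B). In the dissipative case, $Z_t=\int_0^te^{s-t}(a_s\dd W_s+\dd U_s)$ is bounded
in every $L^p$, as one sees by integrating the $U$-term by parts. The process $Y=X-Z$
satisfies $(Y^2)'\le C-Y^2/C+CZ^2$, so $X$ is bounded in every $L^p$ too.

It follows that
\[
\epsilon_n:=\sup_{|t-s|\le2\eta}\big(\|a_t-a_s\|_4+\|b_t-b_s\|_4\big)\to0.
\]
A bar on a coefficient will mean that it is frozen at the start of the current block.
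Diagonal matrices that are constant on blocks commute with $D$.

For a process $\phi$ adapted to the filtration generated by $W$, with $(V,\xi,\xi')$ known
at time zero, put $w^\phi=\int_0^Te\,\phi\,\dd W$. The Burkholder and Minkowski
inequalities give, for a deterministic matrix $F$,
\begin{equation}\label{eq:bdg}
\|(Fw^\phi)_i\|_4^2\le C\sup_t\|\phi_t\|_4^2\sum_jF_{ij}^2,\qquad
\Big\|\sum_{j<i}F_{ij}w_i^\phi w_j^\psi\Big\|_2
\le C\|F\|_\F\sup_t\|\phi_t\|_4\sup_t\|\psi_t\|_4.
\end{equation}
Finally, define
\[
w_t=\int_0^te(s)a_s^{-1}\dd W_s,\qquad
A_t=\int_0^te(s)e(s)^\top a_s^{-2}\dd s,\qquad w=w_T,\qquad A=A_T.
\]
The matrices $A_t$ are diagonal and uniformly bounded, and $A\ge C^{-1}I$. We write $w_i$
for the coordinates of $w$.

\begin{proposition}\label{prop:aux}
The densities $\Lambda=\dd\Q_h/\dd\Q_0$ are uniformly integrable, and
\[
\log\Lambda=\tfrac12w^\top Dw-\tfrac12h^\top\Gamma_nh+o_P(1).
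\]
\end{proposition}

\begin{proof}
\emph{Step 1: the exact likelihood.} Let $\mathcal F_t$ be generated by $V$, $\xi'$ and
$(X_s)_{s\le t}$. The process
\[
y_t=\int_0^te\,a^{-2}\big(\dd X-b_s\dd s-e^\top\xi'\dd s\big)=w_t+A_t\xi
\]
is adapted to it. By Girsanov's theorem, the likelihood of $\xi=z$ against $\xi=0$ is
$\exp(z^\top y_t-\frac12z^\top A_tz)$. Under $\Q_h$, the posterior law of $\xi$ is
therefore $\mathcal N(\mu_t^h,P_t^h)$, where
\[
P_t^h=(I+N_hA_t)^{-1}N_h,\qquad\mu_t^h=P_t^hy_t.
\]
The integrated log-likelihood is $\frac12y_t^\top P_t^hy_t-\frac12\log\det(I+N_hA_t)$. By
It\^o's formula it equals $\int\mu^{h\top}\dd y-\frac12\int\mu^{h\top}\dd A\,\mu^h$.

We drop the superscript when $h=0$. The innovation process, defined by
$\dd\tilde W=\dd W+a_t^{-1}e^\top(\xi-\mu_t)\dd t$, is an $(\mathcal F_t)$-Brownian motion,
and $\dd\mu_t=P_te\,a_t^{-1}\dd\tilde W$. Subtracting the two log-likelihoods gives
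\[
\log\Lambda=\int_0^Tf\,\dd\tilde W-\frac12\int_0^Tf^2\dd t,\qquad
f_t=a_t^{-1}e(t)^\top(\mu_t^h-\mu_t).
\]
Put $\hat w_t=\E[w_t\mid\mathcal F_t]=y_t-A_t\mu_t$. Then $\mu_t=N_0\hat w_t$, and hence
\begin{equation}\label{eq:f}
f_t=a_t^{-1}e(t)^\top(I+N_hA_t)^{-1}(N_h-N_0)\hat w_t.
\end{equation}

\emph{Step 2: linearization.} Let $\mathsf R=\sum_{j\ge1}(C(N_0+N_h))^j$ with $C$ large.
Then $\|\mathsf R\|_\op\to0$. The Neumann series shows that $\mathsf R$ dominates both
$|(I+N_hA_t)^{-1}-I|$ and $|P_t|$ entrywise. For deterministic $F$, Jensen's inequality
gives $\E(F\hat w_t)_j^2\le C\sum_lF_{jl}^2$. If $|M_t|\le M$ entrywise with $M$
deterministic, Minkowski's inequality then yields
\begin{equation}\label{eq:dom}
\E\int_0^T\big(e(t)^\top M_tF\hat w_t\big)^2\dd t\le C\|M\|_\op^2\|F\|_\F^2.
\end{equation}
Define $\hat f_t=a_t^{-1}e^\top D\hat w_t$ and $f_t^*=a_t^{-1}e^\top Dw_t$. By
\eqref{eq:f}, \eqref{eq:dom} and Lemma~\ref{lem:trace}, $\E\int\hat f^2=O(1)$ and
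$\E\int(f-\hat f)^2\to0$. The conditional covariance of $w_t$ is
$A_tP_tA_t\le C\|N_0\|_\op I$. Therefore
$\E\int(\hat f-f^*)^2\le C\|N_0\|_\op\|D\|_\F^2\to0$.

\emph{Step 3: the linear term.} Let $F_t=\int_0^t\hat f_sa_s^{-1}e(s)\,\dd s$. Integration
by parts gives
\[
\int_0^T\hat f\,(\dd\tilde W-\dd W)=F_T^\top(\xi-\mu_T)
+\int_0^TF_t^\top P_te(t)a_t^{-1}\dd\tilde W_t.
\]
For all $t$, the coordinates of $F_t$ are dominated by those of $\int_0^T|\hat f|a^{-1}e$.
By Bessel's inequality, this vector has squared norm at most $C\int\hat f^2$. The right
side above thus has second moment at most
$C(\|N_0\|_\op+\|\mathsf R\|_\op^2)\,\E\int\hat f^2\to0$. Since $D$ has zero diagonal,
Step 2 gives
\[
\int f\,\dd\tilde W=\int f^*\dd W+o_P(1)=\sum_{j<i}D_{ij}w_iw_j+o_P(1).
\]

\emph{Step 4: the quadratic term.} Let $D_<$ be the lower triangular part of $D$, and let
$z=\int e\,\dd W$. Then $\int f^{*2}=\sum_iA_{ii}(D_<w)_i^2$. By \eqref{eq:bdg}, freezing
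$a$ changes this by $O(\epsilon_n)$ in $L^1$ and leaves
$\sum_k\bar a_k^{-4}|D_<^{(k)}z^{(k)}|^2$, where $\bar a_k$ is the value at the start
of $\B_k$. The variables
\[
\bar a_k^{-4}\big(|D_<^{(k)}z^{(k)}|^2-\tfrac12\|D^{(k)}\|_\F^2\big)
\]
are martingale differences with total variance at most $C\||D|\|_\op^2\|D\|_\F^2\to0$. By
Lemma~\ref{lem:trace}(i), $\int f^2=h^\top\Gamma_nh+o_P(1)$.

\emph{Step 5: uniform integrability.} Stop the density process when $\int f^2$ reaches a
constant exceeding $1+\sup h^\top\Gamma_nh$, and call the result $\Lambda'$. It has mean
one, is bounded in $L^2$, and equals $\Lambda$ with probability tending to one. Hence
$\E|\Lambda-\Lambda'|=2\E(\Lambda'-\Lambda)_+\to0$.
\end{proof}

\subsection{Recovering the score from the data}
\begin{proposition}\label{prop:data}
In both settings, $h^\top\Xi_n=\frac12w^\top Dw+o_P(1)$ under $\Q_0$. In setting (B),
$\hat\Gamma_n=\Gamma_n+o_P(1)$.
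\end{proposition}

\begin{proof}[Proof in setting (A)]
\emph{Step 1: removing the hidden noise.} We now condition on the path of $X$ alone,
without $\xi'$. Put $y=\int e\,a^{-2}(\dd X-b_t\dd t)=w+A\zeta$ and $P=(I+KA)^{-1}K$. As
before, $\zeta$ is conditionally $\mathcal N(Py,P)$. Hence $w$ is conditionally Gaussian,
with mean and covariance
\[
m=(I+AK)^{-1}y,\qquad \mathsf C=APA=A-(A^{-1}+K)^{-1}.
\]
We have $P\le K$ and $P\le A^{-1}\le CI$ as quadratic forms, and
$\|(I+AK)^{-1}\|_\op\le C$. Let $\bar A=\diag(\bar a_i^{-2})$. The coordinates of
$\bar Aw$ are uncorrelated with bounded variance. So \eqref{eq:bdg} and
Lemma~\ref{lem:trace} give
\begin{equation}\label{eq:key}
\E|P^{1/2}ADw|^2\le C\,\E|(A-\bar A)Dw|^2+2\,\E|K^{1/2}D\bar Aw|^2
\le C\epsilon_n^2+C\tr(DKD)\to0.
\end{equation}
The conditional variance of $\frac12w^\top Dw$ is
$m^\top D\mathsf CDm+\frac12\tr\big((D\mathsf C)^2\big)$. This is at most
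$\E[\,|P^{1/2}ADw|^2\mid X]$. Therefore
\begin{equation}\label{eq:cond}
w^\top Dw=m^\top Dm+\tr(D\mathsf C)+o_P(1),\qquad\E|Dm|^2\le\E|Dw|^2\le C.
\end{equation}

\emph{Step 2: removing $g$.} Using $b$ in place of the true drift changes $y$ to
$y+\gamma$, where $\gamma=(1+T)^{-1/2}\int e\,g(X)a^{-2}\dd t$ and $|\gamma|\le C$. It
changes $m$ to $m'=m+\gamma'$, where $\gamma'=\gamma-AP\gamma$.

Let $\bar\gamma$ be the frozen version of $\gamma$, so that
$\E|\gamma-\bar\gamma|^2\le C\eta$. The sum $\sum_i(D\bar\gamma)_iw_i$ is a martingale with
variance at most $C\|D\|_\op^2$. Hence $\gamma^\top Dw\to0$ in $L^1$. By \eqref{eq:key},
$\gamma'^\top Dw\to0$ in $L^1$ as well, and so does its conditional mean
$\gamma'^\top Dm$. Since $|D\gamma'|\le C\|D\|_\op$, we may replace $m$ by $m'$ in the
first relation of \eqref{eq:cond}, and $|Dm'|=O_P(1)$.

\emph{Step 3: discretization.} If the coefficients are constant, then $\hat A=A$ and
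$\hat y=y+\gamma$, and there is no error. Otherwise apply It\^o's formula to a primitive of
$a^{-2}$. It shows that $\hat y_i-y_i-\gamma_i$ is $\Delta_i^{-1/2}$ times the error made
in approximating $\int_{I_i}(a'/a-b/a^2)(X_t)\,\dd t$ at the left endpoint. By
\eqref{eq:mom},
\[
\|\hat y_i-y_i-\gamma_i\|_2\le C\Delta_i,\qquad
\|A_{ii}-\hat A_{ii}\|_4\le C\Delta_i^{1/2}.
\]
Let $\hat P=(I+K\hat A)^{-1}K$. Both $(P^2)_{ii}$ and $(\hat P^2)_{ii}$ are at most
$CK_{ii}\le C\Delta_i^{1/2}$. Consequently
\[
\E\Big[\|(A-\hat A)P\|_\F^2+\|(A-\hat A)\hat P\|_\F^2
+\big|(A-\hat A)\,\E[\zeta\mid X]\big|^2\Big]\le C\sum_i\Delta_i^{3/2}\to0.
\]
Since $Km'=\E[\zeta\mid X]+P\gamma$ and
\[
(I+\hat AK)(\hat m-m')=\hat y-y-\gamma+(A-\hat A)Km',
\]
we get $|\hat m-m'|=o_P(1)$. Since $P-\hat P=\hat P(\hat A-A)P$, we also get
$\|\mathsf C-\hat A\hat P\hat A\|_\F=o_P(1)$. Finally,
$\hat A\hat P\hat A=\hat A-(\hat A^{-1}+K)^{-1}$ and $\tr(D\hat A)=0$. Substitution in
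\eqref{eq:cond} gives \eqref{eq:XiA}.
\end{proof}

\begin{proof}[Proof in setting (B)]
Write $x=u+\zeta+\beta$, where $u=\int e\,a\,\dd W$ and $\beta=\int e\,b_t\,\dd t$. The
variables $\Delta_iu_i^2-\int_{I_i}a^2$ are martingale differences with variances
$O(\Delta_i^2)$, and $\|\zeta_i+\beta_i\|_2\le C\Delta_i^{1/4}$. On every block but the
last, $|\B|^{-1}\sum_{j\in\B}\Delta_jx_j^2$ therefore differs from $|\B|^{-1}\int_\B a^2$
by $O((\bar\Delta/\eta)^{1/2}+\bar\Delta^{1/4})=o(\eta)$ in $L^1$. There are $O(1/\eta)$
blocks. We may thus truncate the $\Omega_i$ at a large constant, which changes them only on
an event of vanishing probability. After truncation,
\[
\max_{i\notin\B_1}\|\Omega_i-\bar a_i^{-4}\|_4\to0.
\]
Lemma~\ref{lem:trace}(i) gives $\|D^{(1)}\|_\F\to0$, and then
$h^\top\hat\Gamma_nh=h^\top\Gamma_nh+o_P(1)$ for every $h$.

With $\Omega=\diag(\Omega_i)$, we have $2h^\top\Xi_n=x^\top\Omega Dx-\tr(\Omega DK)$. Let
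$\bar\beta$ be the frozen version of $\beta$. Then
\[
\E|\beta-\bar\beta|^2\le T\epsilon_n^2,\qquad\E|Du|^2\le C,\qquad
\E|D(\zeta+\bar\beta)|^2\le2\tr(DKD)+C\|D\|_\op^2\to0.
\]
Since $|\bar\beta|=O_P(1)$, these bounds let us replace $\beta$ by $\bar\beta$ and discard
$\bar\beta^\top\Omega D(2\zeta+\bar\beta)$. The term $u^\top\Omega D(\zeta+\bar\beta)$ is
a martingale sum, because the coefficient of $u_i$ is known at the start of its block. Its
variance tends to zero by the third bound.

Next consider $\zeta^\top\Omega D\zeta-\tr(\Omega DK)$. Since
$|D^{(k)}|\le C\delta K^{(k)}$, its $L^1$ norm is at most
$C\delta\sum_k\big(\tr[(K^{(k)})^4]\big)^{1/2}$. The matrix $K^{(k)}$ is a compression of
the integral operator with kernel $k_0(t-s)$ on $\B_k$, and compression does not increase
Schatten norms. The square of that operator on a unit interval has kernel
$O(|t-s|^{-1/4})$, because $p_0\le5/8$. Scaling now gives
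$\tr[(K^{(k)})^4]\le C\eta^{4-4p_0}\le C\eta^2$. The sum over blocks is therefore
$O(\delta)$.

Only $u^\top\Omega Du=(w^\phi)^\top Dw^\phi$ remains, where $\phi_t=\Omega_i^{1/2}a_t$ on
$I_i$. Outside the first block, $\|\phi_t-a_t^{-1}\|_4\to0$ uniformly. By \eqref{eq:bdg},
this term equals $w^\top Dw+o_P(1)$.
\end{proof}

\subsection{Final proofs}\label{sec:final}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By \eqref{eq:bdg}, $w^\top Dw$ is bounded in $L^2$, so $\Xi_n$ is tight. Combine
Lemma~\ref{lem:tv} with Propositions~\ref{prop:aux} and~\ref{prop:data}, and apply
Lemma~\ref{lem:loss}. This gives contiguity and \eqref{eq:lamn}, both with and without $V$
among the data. When $V$ is not observed, we use $\hat\Gamma_n$ to define $S_n$.

It remains to prove mixed normality. Let $\bar\Gamma_n$ be $\Gamma_n$ with $a$ frozen on
blocks. Then $\Gamma_n-\bar\Gamma_n=o_P(1)$ under $h=0$, and under every $h$ by contiguity.
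The matrix $\bar\Gamma_n$ depends only on $V$ and on the values of $X$ at the starts of the
blocks. Apply Lemma~\ref{lem:kl} to this coarse grid, with $\rho=U^h-U^0$ from
\eqref{eq:couple}. By \eqref{eq:nu}, $\E(\rho_t-\rho_s)^2\le C\delta^2|t-s|^{11/8}$ for
$|t-s|\le1$. The relative entropy is thus at most
$C\delta^2(T/\eta)\eta^{3/8}\le C\eta^{3/8}\to0$.

Hence the limit laws of $\Gamma_n$ do not depend on $h$. Suppose that $(\Xi_n,\Gamma_n)$
converges in law to $(\Xi,\Gamma)$ along a subsequence. For bounded continuous $\chi$,
Le Cam's third lemma \citep[Theorem 6.6]{vdV} gives
\[
\E\big[\chi(\Gamma)e^{h^\top\Xi-h^\top\Gamma h/2}\big]
=\lim\E_h\chi(\Gamma_n)=\E\chi(\Gamma).
\]
So $\E[e^{h^\top\Xi}\mid\Gamma]=e^{h^\top\Gamma h/2}$ for every $h$, which identifies the
conditional law.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nec}}]
Here $T\le\En/\log(1/\bar\Delta)\to0$. By the first step of Lemma~\ref{lem:tv}, we may use
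polygonal noise in both models. Let $K,K'$ be the two covariance matrices of $\zeta$. Their
operator norms tend to zero because $T\to0$. By \eqref{eq:avg},
\[
\|K\|_\F^2+\|K'\|_\F^2\le C\sum_{i,j}\frac{\Delta_i\Delta_j}{d_{ij}}
\le CT+C\sum_i\Delta_i\log\frac T{\Delta_i}\le C,
\]
where we used the identity
$\sum_{j<i}\int_{I_i}\int_{I_j}(t-s)^{-1}\dd s\,\dd t=\sum_i\Delta_i\log(T/\Delta_i)$.
Apply \eqref{eq:f} and \eqref{eq:dom} with $K,K'$ in place of $N_0,N_h$ and with $\xi'=0$.
The relative entropy of the two path laws is $\frac12\E\int f^2\le C\|K-K'\|_\F^2\le C$. By
the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least
$\frac12e^{-C}-o(1)$.
\end{proof}

\section{Boundary score tests and feasible implementation}\label{sec:test}
We take setting (B) with $c=0$. The feasible test of \citet{CSXZ} uses a restricted
estimator of $\sigma$ and rests on assumed bounds for the plug-in error. A suitable
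centering of the logarithmic lags removes the need for such an estimator.

Let $r_{ij}=K_{ij}/\sigma^2$, which depends only on the design. With all sums taken over
$j\prec i$, define
\[
\hat\lambda=\frac{\sum\Omega_ir_{ij}^2\lambda_{ij}}{\sum\Omega_ir_{ij}^2},\qquad
\widehat T_n=\frac{\sum\Omega_ir_{ij}(\hat\lambda-\lambda_{ij})\,x_ix_j}
{\big(\sum\Omega_ir_{ij}^2(\hat\lambda-\lambda_{ij})^2\big)^{1/2}}.
\]
This statistic is a function of the observations and their times alone. Put
$I_n^{\rm eff}=\Gamma_{n,22}-\Gamma_{n,12}^2/\Gamma_{n,11}$. On a regular grid,
$I_n^{\rm eff}\to\frac{3\sigma^4}{64T}\int_0^Ta_t^{-4}\dd t$ in probability. Let $\Phi$ be
the standard normal distribution function, and let $z_{1-\beta}=\Phi^{-1}(1-\beta)$.

\begin{theorem}\label{thm:test}
Assume (D) and (B), and let $c=0$ and $\beta\in(0,1)$. Under $H=3/4$,
$\widehat T_n\xrightarrow{d}\mathcal N(0,1)$. For every $h$,
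\[
\PP_h(\widehat T_n>z_{1-\beta})=\pi_n(h_2)+o(1),\qquad
\pi_n(h_2):=\E_0\Phi\big(h_2(I_n^{\rm eff})^{1/2}-z_{1-\beta}\big).
\]
Let $\varphi_n$ be any tests, possibly using $a$, $b$ and $V$, that have asymptotic
conditional level $\beta$. By this we mean that
$\limsup\E_{(h_1,0)}[(\varphi_n-\beta)\chi(\Gamma_n)]\le0$ for all $h_1$ and all bounded
continuous $\chi\ge0$. Then $\E_h\varphi_n\le\pi_n(h_2)+o(1)$ whenever $h_2>0$. The test
$1\{\widehat T_n>z_{1-\beta}\}$ belongs to this class.
\end{theorem}

\begin{proof}
By \eqref{eq:XiB}, $\hat\Gamma_{n,12}/\hat\Gamma_{n,11}=-\sigma\hat\lambda$. In
$\Xi_{n,2}+\sigma\hat\lambda\,\Xi_{n,1}$ the centering terms cancel, by the definition of
$\hat\lambda$. Dividing by the standard deviation cancels $\sigma$, and we obtain the exact
identity
\[
\widehat T_n=\frac{\Xi_{n,2}-\hat\Gamma_{n,12}\hat\Gamma_{n,11}^{-1}\Xi_{n,1}}
{(\hat\Gamma_{n,22}-\hat\Gamma_{n,12}^2/\hat\Gamma_{n,11})^{1/2}}.
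\]
Pass to a subsequence along which $(\varphi_n,\Xi_n,\Gamma_n)$ converges in law under
$h=0$, to $(\varphi,\Xi,\Gamma)$ say. By Theorem~\ref{thm:main} and the third lemma, the
limit under $h$ has the same law of $\Gamma$, and $\Xi$ is conditionally
$\mathcal N(\Gamma h,\Gamma)$. The limit of $\widehat T_n$ is then conditionally
$\mathcal N(h_2(I^{\rm eff})^{1/2},1)$. This proves all the claims about $\widehat T_n$.

The conditional limiting power of $\varphi_n$ is that of the test
$\E_0[\varphi\mid\Xi,\Gamma]$ in this Gaussian shift. For almost every $\Gamma$, that test
has level $\beta$ at all points $(h_1,0)$ with $h_1$ rational. By continuity the same holds
for all $h_1$. The Neyman--Pearson lemma for $h$ against the null point
$(h_1+h_2\Gamma_{12}/\Gamma_{11},0)$ bounds its conditional power by
$\Phi(h_2(I^{\rm eff})^{1/2}-z_{1-\beta})$. Integrate over $\Gamma$.
\end{proof}

\section{Conclusion}
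The critical likelihood expansion at $H=3/4$ holds for nonlinear diffusions and does not
require a long, regularly spaced sample. Its rate is set by the entropy of the design, and
volatility enters through the weight $a_t^{-4}$. On a fixed horizon, the optimal local test
can be computed without knowing the drift, the volatility or $\sigma$.

Three limitations remain. For nonlinear coefficients and growing horizons we need
$\sum_i\Delta_i^{3/2}\to0$, and we do not know whether this condition can be removed.
Volatility may depend on the state, but the latent factor must be independent of the
driving noises. Finally, Theorem~\ref{thm:test} is a local, first-order statement. It does
not address fixed $H<3/4$ or finite-sample calibration.

\appendix
\section{Technical appendix: the stationary mfOU experiment}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ou}}]
Put $I_0=(-\infty,0]$. For $0\le i\le n$, let $\tilde e_i$ be $e^{\alpha t}1_{I_i}(t)$
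normalized in $L^2(\R)$. Then $\tilde e_i=(1+O(\bar\Delta))e_i$ for $i\ge1$. Let
$J:\R^{n+1}\to L^2(\R)$ be the associated isometry, and let $\Pi=JJ^*$. Functions of the
frequency $\lambda$ act as Fourier multipliers, and we write $\T(\varphi)=J^*\varphi J$.
We border $D=D_{(h_1,h_2)}$ with a zero row and column.

The variables $\int\tilde e_i(\dd X+\alpha X\dd t)$ are multiples of $X_0$ and of
$X_{t_i}-e^{-\alpha\Delta_i}X_{t_{i-1}}$, so they are equivalent to the data. Their
covariance matrix under $h$ is
\[
\Sigma_h=\T(f_hr_h),\qquad f_h=1+\hat k_h,\qquad
r_h=\frac{\alpha^2+\lambda^2}{\alpha_h^2+\lambda^2},
\]
where $\hat k_h\asymp|\lambda|^{1-2H_h}$ is the Fourier transform of $k_h$. Write $f=f_0$
and $\Sigma=\T(f)\ge I$. The operator $\Sigma^{-1/2}J^*f^{1/2}$ is a contraction, and
$\sum_i\|\tilde e_i\|_{L^1}^2\le T+2/\alpha$. Hence
\begin{equation}\label{eq:hs}
\|\Sigma^{-1/2}\T(\varphi)\Sigma^{-1/2}\|_\F^2\le CT\int\frac{\varphi^2}f\,\dd\lambda.
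\end{equation}
We expand $\mathcal S=\Sigma^{-1/2}(\Sigma_h-\Sigma)\Sigma^{-1/2}$.

\emph{Step 1: negligible terms.} The Fourier transform of $(y-|r|)_+$ is at most
$\min(y^2,4\lambda^{-2})$. By \eqref{eq:nu}, the Fourier transforms of $k_h-k_0$ and of
$\kl_h-\kl_0$ are bounded by $C\delta\max(|\lambda|^{-5/8},|\lambda|^{-3/8})$. The latter
is also bounded by $C\delta\eta^{-13/8}\lambda^{-2}$. Near zero,
$f\ge|\lambda|^{-3/8}/C$. So by \eqref{eq:hs}, the long part of $f_h-f$ contributes at most
$C\delta^2T\eta^{-1/4}\to0$ in squared Frobenius norm.

Let $g_\alpha=-2\alpha/(\alpha^2+\lambda^2)$. Then
$r_h=1+h_3T^{-1/2}g_\alpha+O(T^{-1}(1+\lambda^2)^{-1})$. By \eqref{eq:hs} again, the
remainder $f_hr_h-f_h-h_3T^{-1/2}fg_\alpha$ contributes $O(\delta^2+T^{-1})$.

\emph{Step 2: the short part.} By Lemma~\ref{lem:trace}(ii) and
$\tilde e_i=(1+O(\bar\Delta))e_i$, the matrix of $\ks_h-\ks_0$ in the new basis is
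$D+o(1)$ in Frobenius norm. Here the row and column of index zero have norm at most
$\|\ks_h-\ks_0\|_{L^1}\to0$. Next, $(I-\Sigma^{-1/2})^2\le\Sigma-I$, and the argument for
\eqref{eq:DKD} gives $\tr(D(\Sigma-I)D)\to0$. Thus
\[
\|\mathcal S-D-h_3\mathsf S\|_\F\to0,\qquad
\mathsf S=T^{-1/2}\Sigma^{-1/2}\T(fg_\alpha)\Sigma^{-1/2}.
\]
The matrix $\mathsf S$ is negative semidefinite, with $\|\mathsf S\|_\op\le CT^{-1/2}$ and
$|\tr\mathsf S|\le C\sqrt T$. Also $\|\mathsf S\|_\F\le C$ by \eqref{eq:hs}. In particular,
$|\tr(D\mathsf S)|\le C\delta\sqrt T\to0$.

\emph{Step 3: the drift information.} The multiplier $g_\alpha$ is convolution with
$-e^{-\alpha|t|}$. Put $\psi_s=e^{-\alpha|\cdot-s|}$. For $s\in[0,T]$, both the $L^1$ norm
and the $L^2$ norm of $(I-\Pi)\psi_s$ are
$O(\bar\Delta+e^{-\alpha s}+e^{-\alpha(T-s)})$. Moreover,
$\|f^{1/2}\psi\|_{L^2}\le C(\|\psi\|_{L^1}+\|\psi\|_{L^2})$. Bessel's inequality, with the
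index zero treated separately, gives
\begin{equation}\label{eq:leak}
\|f^{1/2}(I-\Pi)g_\alpha J\|_\F^2
\le C+\int_0^T\|f^{1/2}(I-\Pi)\psi_s\|_{L^2}^2\,\dd s=o(T).
\end{equation}
Since $\T(fg_\alpha)-\Sigma\T(g_\alpha)=J^*f(I-\Pi)g_\alpha J$, the matrix $\mathsf S$ is
within $o(1)$, in Frobenius norm, of $T^{-1/2}\Sigma^{1/2}\T(g_\alpha)\Sigma^{-1/2}$. Using
\eqref{eq:leak} once more, together with $f\ge1$, we find
\[
\tr\mathsf S^2=\frac1T\|\T(g_\alpha)\|_\F^2+o(1)
=\frac1T\sum_i\|g_\alpha\tilde e_i\|_{L^2}^2+o(1)\to\|\psi_0\|_{L^2}^2=\frac1\alpha .
\]

\emph{Step 4: the expansion.} By Lemma~\ref{lem:trace} and the preceding steps,
$\|\mathcal S\|_\op\to0$ and $\frac12\tr\mathcal S^2=h^\top\Gamma_n^{\mathrm o}h+o(1)$. Let
$Z\sim\mathcal N(0,I)$ be the data whitened by $\Sigma^{-1/2}$. Expanding in the
eigenvalues of $\mathcal S$, we write the log-likelihood ratio as
\[
-\tfrac12\log\det(I+\mathcal S)-\tfrac12Z^\top\big((I+\mathcal S)^{-1}-I\big)Z
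=\tfrac12(Z^\top\mathcal SZ-\tr\mathcal S)-\tfrac14\tr\mathcal S^2+o_P(1).
\]
Define $h^\top\Xi_n^{\mathrm o}=\frac12\big(Z^\top(D+h_3\mathsf S)Z-h_3\tr\mathsf S\big)$,
which is linear in $h$. This gives \eqref{eq:lamn}. The variable
$h^\top\Xi_n^{\mathrm o}$ is a sum of independent centered chi-square variables with
uniformly vanishing weights, and its variance is $h^\top\Gamma_n^{\mathrm o}h+o(1)$.
Lyapunov's theorem and the Cram\'er--Wold device, applied along subsequences on which
$\Gamma_n^{\mathrm o}$ converges, complete the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Brouste and Fukasawa(2018)]{BF} A.~Brouste and M.~Fukasawa. Local asymptotic
normality property for fractional Gaussian noise under high-frequency observations.
\emph{Ann. Statist.} 46 (2018), 2045--2061.
\bibitem[Cai and Shang(2026)]{CS} C.~Cai and Y.~Shang. Local asymptotic normality for
mixed fractional Brownian motion under high-frequency observation. arXiv:2601.02622.
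\bibitem[Cai, Shang, Xiao and Zhang(2026)]{CSXZ} C.~Cai, Y.~Shang, W.~Xiao and C.~Zhang.
Boundary inference for mixed fractional models under high-frequency observation: critical
LAN and score tests at $H=3/4$. arXiv:2603.22888.
\bibitem[Cai, Shang and Zhang(2026)]{CSZ} C.~Cai, Y.~Shang and C.~Zhang. Local asymptotic
normality for mixed fractional Ornstein--Uhlenbeck process under high-frequency
observation. arXiv:2603.16785.
\bibitem[Cheridito(2001)]{Che} P.~Cheridito. Mixed fractional Brownian motion.
\emph{Bernoulli} 7 (2001), 913--934.
\bibitem[Chigansky and Kleptsyna(2023)]{CK} P.~Chigansky and M.~Kleptsyna. Estimation of
the Hurst parameter from continuous noisy data. \emph{Electron. J. Stat.} 17 (2023).
\bibitem[Chong, Delerue and Mies(2022)]{CDM} C.~H.~Chong, T.~Delerue and F.~Mies.
Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464.
\bibitem[Chong and Mies(2025)]{CM} C.~H.~Chong and F.~Mies. Likelihood asymptotics of
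stationary Gaussian arrays. arXiv:2502.09229.
\bibitem[Dozzi, Mishura and Shevchenko(2013)]{DMS} M.~Dozzi, Y.~Mishura and G.~Shevchenko.
Asymptotic behavior of mixed power variations and statistical estimation in mixed models.
arXiv:1301.0993.
\bibitem[Gobet(2001)]{Gob} E.~Gobet. Local asymptotic mixed normality property for
elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli} 7 (2001), 899--912.
\bibitem[Le Cam and Yang(1988)]{LY88} L.~Le Cam and G.~L.~Yang. On the preservation of
local asymptotic normality under information loss. \emph{Ann. Statist.} 16 (1988),
483--520.
\bibitem[Le Cam and Yang(2000)]{LY00} L.~Le Cam and G.~L.~Yang. \emph{Asymptotics in
Statistics}, 2nd ed. Springer, 2000.
\bibitem[Ren and Wang(2023)]{RW} P.~Ren and F.-Y.~Wang. Bi-coupling method and
applications. arXiv:2302.13500.
\bibitem[van der Vaart(1998)]{vdV} A.~W.~van der Vaart. \emph{Asymptotic Statistics}.
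Cambridge University Press, 1998.
\bibitem[Wang(2011)]{Wang} F.-Y.~Wang. Harnack inequality for SDE with multiplicative
noise and extension to Neumann semigroup on nonconvex manifolds. \emph{Ann. Probab.} 39
(2011), 1449--1467.
\end{thebibliography}
\end{document}
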